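# Fair and Manipulation-Robust Sortition in Diverse Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baharav and Flanigan showed that $c$ volunteers who misreport their features can force a sortition algorithm to leave a factor $\Omega(c)$ between its highest and lowest selection probabilities. Their example, like their guarantees for the algorithm Goldilocks, concerns pools in which every feature vector is repeated many times. We ask what a coalition can do in a *diverse* pool, where all vectors may be distinct.

With $n$ volunteers, $k$ seats and $d$ features, the critical coalition size is $n/\sqrt d$. Suppose the pool is drawn, with bounded selection bias, from a nondegenerate latent class population. Suppose also that the quotas are proportional and that $k/(d\log 2d)$ and $n/k$ exceed suitable constants. Then with high probability Goldilocks gives everyone probability $\Theta(k/n)$ against every coalition of size $O(n/\sqrt d)$ (and at most a small constant fraction of the pool). For all coalitions up to such a fraction, and quota slack at most $k/\sqrt d$, we determine the trade-off between fairness and manipulation robustness up to constant factors, and we show that Goldilocks attains its balanced point. Our main tool is a deterministic condition under which fractional selection probabilities are realized exactly by a lottery over valid panels.

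## 1 Introduction

A citizens' assembly is chosen in two stages. Invitations are sent at random, and those who accept form a *pool*. A *selection algorithm* then draws a panel from the pool, subject to quotas on self-reported features such as age and education. The pool is skewed, so the quotas force unequal selection probabilities. Low probabilities are unfair, and high ones reward misreporting.

Baharav and Flanigan [2024] introduced the objective *Goldilocks* to control both extremes. They also found a limit on what any algorithm can do. A coalition of size $c$ can tie the fate of one member to that of many others, so that their probabilities differ by a factor $\Omega(c)$. Goldilocks splits this factor evenly. Treating $k$ as a constant, and when each vector in the pool is held by $\Omega(n)$ truthful volunteers, it keeps all probabilities within a factor $O(\sqrt c)$ of the average.

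Two aspects of this theory prompt our work. First, it requires each feature vector in the pool to be held by more than $k$ volunteers. In the nine real pools that Baharav and Flanigan study, $k\ge20$ and the rarest vector is held by at most three. Second, the pool in their lower bound has two features that coincide for every truthful volunteer. So we ask:

**Question 1:** Can a coalition create the trade-off in a diverse pool, and how large must it be?

**Question 2:** When it can, what is the trade-off, and does Goldilocks still resolve it well?

### 1.1 Approach and Contributions

Throughout, $t:=c\sqrt d/n$.

**A new barrier (Section 3).** A bloc of manipulators reporting one common vector is hard to offset when there are many features. In every instance with quota slack at most $k/\sqrt d$, an algorithm that guarantees all pool members probability $zk/n$ must allow a manipulator to gain $\exp(\Omega(z^2t^2))\,k/n$, once $zt$ exceeds a constant (Theorem 1).

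**Existence of good solutions (Section 3).** We replace the size of the smallest vector group by a parameter we call *dispersion*. Suppose a pool has constant dispersion and admits fractional probabilities of order $k/n$, and that $k/(d\log 2d)$ and $n/k$ are large enough. If features have boundedly many values and $t$ is small, these probabilities survive any manipulation up to a factor $1\pm O(t)$ (Theorem 3). The quotas are met exactly, by our realizability theorem (Theorem 2).

For the random pools of the abstract we go past the threshold. With slack at most $k/\sqrt d$ and $2\le c\le\kappa n$ for a small constant $\kappa$, the best fairness compatible with gain at most $Gk/n$ is
$$\Theta\Big(\min\Big\{1,\ \frac{\sqrt{\log\min\{G,n/c\}}}{t}\Big\}\Big)\cdot\frac kn$$
for every $G$ between a constant and $n/k$ (Corollary 1).

**Goldilocks (Section 4).** On these random pools, Goldilocks stays within a constant factor of $k/n$ when $t=O(1)$. Against linear-size coalitions the factor is $O(\sqrt d)$, compared with $\sqrt n$ in the worst case. These bounds are optimal under the slack condition. In contrast, there are such pools in which a single manipulator obtains probability 1 from Leximin.

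### 1.2 Related Work

Flanigan et al. [2021a] introduced maximally fair selection algorithms, and Flanigan et al. [2021b] made them transparent. Flanigan et al. [2024] first bounded manipulation, in a continuous relaxation. De Azevedo and Gölz [2026] proved such bounds for maximum-entropy sortition. Both analyses assume that the quotas can be met using frequently repeated vectors. We know of no earlier manipulation guarantee for pools without repeated vectors.

Fractional probabilities can always be realized if the quotas may be violated somewhat [Deville and Tillé 2004; Flanigan et al. 2020]. Fourier methods for exact solutions were developed by Kuperberg et al. [2017], Hoberg and Rothvoss [2019], and Franks and Saks [2020]. The closest result to our Lemma 3 is by Borst et al. [2023], who hit targets near the mean using polynomially many random vectors. Altschuler and Niles-Weed [2022] use $O(d\log d)$ random vectors for the central target, by a second moment argument. We need a deterministic statement that holds for all nearby targets at this scale, because the coalition moves after seeing the pool.

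Repairing a rounding with reserved items is a standard idea; see Chen et al. [2026] for a recent use. The $\sqrt d$ leverage of outliers is familiar from robust estimation [Diakonikolas et al. 2016]. The block argument in Appendix A.3 follows Montgomery-Smith [1990]. The last step of Lemma 2 adapts the classical subharmonicity bound for products of analytic functions.

## 2 Model

**Instances.** There are $d$ features, and feature $f$ has a set $V_f$ of at least two values. An instance $\mathcal I$ consists of a pool $[n]$, a feature vector for each agent, a panel size $2\le k\le n$, and integer quotas $\ell_{f,v}\le u_{f,v}$. A *valid panel* is a set of $k$ agents that has between $\ell_{f,v}$ and $u_{f,v}$ members with each feature-value $(f,v)$. The *slack* is $\max(u_{f,v}-\ell_{f,v})$.

Fix one reference value per feature and let $D=\sum_f(|V_f|-1)$. Encode agent $i$ by the indicator $a_i\in\{0,1\}^D$ of her non-reference values. Then $\|a_i\|\le\sqrt d$, where $\|\cdot\|$ is the Euclidean norm. Write $a(S)=\sum_{i\in S}a_i$ and
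$$\Lambda:=D\log k+\sqrt{kd}.$$

**Selection probabilities.** Let $\Pi(\mathcal I)\subseteq[0,1]^n$ be the set of selection probability vectors of lotteries over valid panels. Let $P(\mathcal I)\supseteq\Pi(\mathcal I)$ be the set of *fractional solutions*, that is, vectors in $[0,1]^n$ that sum to $k$ and meet the quotas in expectation. Put
$$\delta(x)=\max\Big\{\frac{\max x}{k/n},\ \frac{k/n}{\min x}\Big\}.$$
The algorithm Goldilocks$_1$ minimizes the sum of these two ratios over $\Pi(\mathcal I)$. Its output $p^*$ therefore satisfies
$$\delta(p^*)\le2\min_{p\in\Pi(\mathcal I)}\delta(p).\tag{1}$$

### 2.1 Ideals

We use the measures of Baharav and Flanigan. The members of a coalition $C$ of size $c$ report arbitrary vectors, possibly their true ones, which produces an instance $\tilde{\mathcal I}$. Each measure is a worst case over coalitions and reports.

- $\mathsf{manip}_{int}$ is the largest gain in probability by a member of $C$.
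- $\mathsf{manip}_{ext}$ is the largest loss by a non-member.
- $\mathsf{manip}_{comp}$ is the largest gain in expected seats by the true holders of a feature-value.
- $\mathsf{manip\text{-}fairness}$ is the smallest probability in $\tilde{\mathcal I}$, or $0$ if $\tilde{\mathcal I}$ has no valid panel.

Our fairness measure counts every agent, whereas Baharav and Flanigan discard manipulators who lie on no valid panel. Under the hypotheses of Theorems 3 and 4 there are no such manipulators, so the conventions agree there.

### 2.2 Diverse Pools

**Dispersion.** Let $\mathcal T=\{\theta\in[-\frac12,\frac12]^D:\|\theta\|\ge\frac14\}$. For $S\subseteq[n]$ define
$$Q(S)=\min_{\theta\in\mathcal T,\ \tau\in[0,1]}\ \sum_{i\in S}\sin^2\!\big(\pi(\langle\theta,a_i\rangle+\tau)\big).$$
The *dispersion* of the pool is $\sigma=Q([n])/n$. It measures how far the pool is from satisfying a congruence $\langle\theta,a_i\rangle\equiv\text{const}\pmod 1$. Removing one agent from $S$ lowers $Q(S)$ by at most 1.

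**Random pools.** Fix a constant $\eta\in(0,\frac12]$. An *$\eta$-random instance* is generated as follows.

1. The population is a mixture of classes, each of mass at least $\eta$. Within a class the features are independent, and every value has probability at least $\eta$.
2. The pool consists of $n$ independent draws of (class, feature vector) from a *pool law*. Its likelihood ratio to the population lies in $[\eta,1/\eta]$.
3. The quotas are *proportional*. This means that they admit integer seat counts, summing to $k$ for each feature, that are each within one seat of the population share.

The model allows strong correlations between features, any bounded selection bias, and slack zero. It implies $D\le d/\eta$. Asymptotic notation for these instances hides dependence on $\eta$ only.

## 3 Existence of Good Solutions

### 3.1 Intuition: Congruences and Blocs

Baharav and Flanigan identify two barriers to good solutions: small groups and groups with linked fates. Their lower bound creates linked fates in a pool with vectors $000$, $110$ and $111$. Taking $\theta=(\frac12,\frac12,0)$ shows that this pool has dispersion zero. Ruling out linear relations between features would not be enough.

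**Example 1 (congruences).** Let the pool be evenly divided among $000,011,101,110$. Let $4$ divide $k$, and let every quota be exactly $k/2$. Suppose one agent reports $100$. For large $n$, a fractional solution can give her probability $k/n$. Yet by parity she lies on no valid panel.

A third barrier is present even when dispersion is high.

**Example 2 (blocs).** Let the features be independent fair bits, with quotas $k/2$. A typical volunteer has $d/2\pm O(\sqrt d)$ ones. If a bloc reports all ones, each seat it receives must be offset by about $\sqrt d$ typical volunteers. Once the bloc exceeds $n/\sqrt d$, either its members get less than their share or unusual volunteers get more.

### 3.2 Formal Bounds

The attack of Example 2 works in every pool.

**Theorem 1 (Lower Bound).** *Let $\mathcal I$ have slack at most $k/\sqrt d$, and let $2\le c\le n$. If an algorithm has $\mathsf{manip\text{-}fairness}\ge zk/n>0$ and $\mathsf{manip}_{int}\le Gk/n$ on $\mathcal I$, then*
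$$zt\le12\sqrt{\log\big(3\min\{G+2,\ n/c\}\big)}.$$

*Proof.* Let $p$ be the algorithm's probabilities on $\mathcal I$, and let $M=\min\{G+2,n/c\}$. Mark one value of each feature. Let $s_i\in\{\pm1\}^d$ record which marked values agent $i$ holds, and put $\bar s=\frac1k\sum_ip_is_i$.

**Choosing the report.** For $\xi\in\{\pm1\}^d$, let $Y_i=\langle\xi,s_i-\bar s\rangle/\sqrt d$. For uniform $\xi$, this is a Rademacher sum whose coefficients have squared norm at most 4. Hence $\mathbb E\,e^{Y_i^2/16}\le\sqrt2$. With $m_i=p_i+(G+1)k/n$, we can therefore fix $\xi$ such that
$$\sum_im_ie^{Y_i^2/16}\le\sqrt2\,(G+2)k.\tag{2}$$
Negating $\xi$ if necessary, assume $\langle\xi,\bar s\rangle\le0$.

Let $L$ consist of the $c-1$ agents with largest $|Y_i|$. They all report a vector with sign pattern $\xi$. Let $\tilde p$ be the resulting probabilities.

**Truthful agents can offset little.** Fix $i\notin L$. The set $L\cup\{i\}$ is a coalition of size $c$, so $\tilde p_i\le m_i$. Also (2) gives $\sum_je^{Y_j^2/16}\le3n$, so $e^{Y_i^2/16}\le3n/c$.

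Draw $i$ from $\tilde p/k$. Let $Z=|Y_i|$ if $i\notin L$, and $Z=0$ otherwise. The two preceding bounds and (2) give $\mathbb E\,e^{Z^2/16}\le3M$. By Jensen's inequality, $\mathbb EZ\le4\sqrt{\log3M}$.

**Applying the quotas.** Both $p$ and $\tilde p$ meet the quotas. So each coordinate of $\sum_i\tilde p_i(\tilde s_i-\bar s)$ has absolute value at most $2k/\sqrt d$, where $\tilde s_i$ is the reported pattern. Take the inner product with $\xi/\sqrt d$. Each $i\in L$ contributes at least $\tilde p_i\sqrt d$, so
$$(c-1)\frac{zk}n\sqrt d\ \le\ 2k+k\,\mathbb EZ\ \le\ 6k\sqrt{\log3M}.$$
Finally, $c-1\ge c/2$. ∎

For upper bounds, we first show that dispersion removes the difference between fractional solutions and lotteries.

**Theorem 2 (Realizability).** *There is an absolute constant $\Gamma_0$ with the following property. Let $x\in P(\mathcal I)$ and $H\subseteq[n]$, and suppose $\nu\le x_i\le1-\nu$ for all $i\in H$. If $\nu\,Q(H)\ge\Gamma_0\Lambda$, then $x\in\Pi(\mathcal I)$.*

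The proof is in Appendices A.1 and A.2. It rounds most agents independently and leaves two small random sets undecided. An argument from complex analysis shows that these two sets can repair the rounding error exactly.

Nothing is assumed about agents outside $H$, so they may be manipulators. If $\nu=\Omega(k/n)$ and $Q(H)=\Omega(n)$, the hypothesis asks only that $k$ be a large multiple of $D\log2D$.

Dispersion also lets us correct fractional solutions.

**Lemma 1.** *If $Q(H)>0$, then for every $e\in\mathbb R^D$ there is an $h\in\mathbb R^H$ with $\sum h_i=0$, $\sum h_ia_i=e$ and $\|h\|_\infty\le\|e\|/Q(H)$.*

*Proof.* By linear programming duality, the convex set $\{\sum h_ia_i:\sum h_i=0,\ \|h\|_\infty\le1\}$ has support function $\min_{\tau\in\mathbb R}\sum_{i\in H}|\langle y,a_i\rangle+\tau|$. For a unit vector $y$ we have $y/4\in\mathcal T$. Since $\sin^2(\pi s)\le4|s|$, the support function at $y$ is at least $Q(H)$. So the set contains the ball of radius $Q(H)$. ∎

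**Theorem 3 (Upper Bound, Any Dispersed Pool).** *Let $\mathcal I$ have dispersion $\sigma$, and let $x\in P(\mathcal I)$ have $\delta(x)\le\beta$. Suppose that*
$$n\ge4\beta k,\qquad\sigma k\ge4\beta\Gamma_0\Lambda,\qquad\varepsilon:=3\beta^2t/\sigma\le\tfrac12.$$
*Then after any manipulation by $c$ agents, there is a $\tilde p\in\Pi(\tilde{\mathcal I})$ with $|\tilde p_i-x_i|\le\varepsilon x_i$ for every $i$.*

*Proof.* Let $H=[n]\setminus C$. Since $c\le tn\le\sigma n/2$, we have $Q(H)\ge\sigma n/2$. The vector $e=\sum_{i\in C}x_i(a_i-\tilde a_i)$ has norm at most $\sqrt2\beta kt$. Lemma 1 gives a correction $h$, supported on $H$, with $\|h\|_\infty\le\varepsilon k/(\beta n)$.

Then $\tilde p=x+h$ has the same expected seat counts in $\tilde{\mathcal I}$ as $x$ has in $\mathcal I$. Its entries lie in $[k/(2\beta n),3/8]$. Apply Theorem 2 with $\nu=k/(2\beta n)$. ∎

So below the threshold, a coalition essentially cannot eliminate any solution of this kind. In random pools we can also handle larger coalitions.

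**Theorem 4 (Upper Bound, Random Pools).** *For every $\eta$ there are constants $\kappa,\Gamma>0$ such that the following holds. If $k\ge\Gamma d\log2d$ and $n\ge\Gamma k$, then with probability at least $1-e^{-\kappa k}$, an $\eta$-random instance has dispersion at least $\eta^3/32$ and has the property below.*

*Take any manipulation by a coalition $C$ of size $1\le c\le\kappa n$. Take any $B\in[\Gamma,n/k]$ and $z\in(0,1]$ with*
$$zt\le\kappa\sqrt{\log\min\{B,n/c\}}.$$
*Then some $\tilde p\in\Pi(\tilde{\mathcal I})$ gives each member of $C$ probability $zk/n$, and gives each other agent a probability in $[\kappa k/n,\ Bk/n]$.*

The proof is in Appendix A.3. Together with Theorem 1, it determines the trade-off.

**Corollary 1.** *On the event of Theorem 4, suppose that the slack is at most $k/\sqrt d$, that $2\le c\le\kappa n$, and that $\Gamma\le G\le n/k$. The largest $\mathsf{manip\text{-}fairness}$ of an algorithm with $\mathsf{manip}_{int}\le Gk/n$ is*
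$$\Theta\Big(\min\Big\{1,\ \frac{\sqrt{\log\min\{G,n/c\}}}t\Big\}\Big)\cdot\frac kn.$$

*Proof.* No algorithm does better, by Theorem 1 and because the minimum probability never exceeds $k/n$. Conversely, consider the algorithm that maximizes the minimum probability subject to a cap of $Gk/n$, whenever the cap is feasible. It attains the bound by Theorem 4 with $B=G$. ∎

## 4 Goldilocks$_1$: Manipulation Robustness and Fairness

Define
$$\varphi:=1+\frac{t}{\sqrt{\log(2+\min\{t,\ n/c,\ n/k\})}}.$$
Thus $\varphi=\Theta(1)$ when $c=O(n/\sqrt d)$, and $\varphi=\Theta(\sqrt d)$ when $c=\Theta(n)$.

**Theorem 5 (Upper Bound).** *However ties are broken, Goldilocks$_1$ satisfies*
$$\mathsf{manip}_{int},\ \mathsf{manip}_{ext}\le\Phi\frac kn,\qquad\mathsf{manip}_{comp}\le\Phi\frac{ck}n+\text{slack},\qquad\mathsf{manip\text{-}fairness}\ge\frac k{\Phi n}.$$
*Here $\Phi=4\beta$ under the hypotheses of Theorem 3. On the event of Theorem 4, $\Phi=O(\varphi)$ for all $1\le c\le\kappa n$.*

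*Proof.* We first find $\tilde p\in\Pi(\tilde{\mathcal I})$ with $\delta(\tilde p)\le\Phi/2$. In the first setting, Theorem 3 provides it. In the second, apply Theorem 4 with
$$B=\min\{\max\{\Gamma,\sqrt t\},\ n/k\},\qquad M=\min\{B,n/c\},\qquad z=\min\{1,\ \kappa\sqrt{\log M}/t\}.$$
We have $M\ge2$ and $M^2\ge\min\{t,n/c,n/k\}$. Hence $\delta(\tilde p)\le\max\{B,1/z,1/\kappa\}=O(\varphi)$.

By (1), Goldilocks$_1$ keeps all probabilities in $[k/(\Phi n),\Phi k/n]$. This includes the case of truthful reports, so three of the four bounds follow. For $\mathsf{manip}_{comp}$, the true holders of $(f,v)$ receive at least $\ell_{f,v}$ expected seats before the manipulation. Afterwards they receive at most $u_{f,v}+c\,\Phi k/n$. ∎

**Transparency.** Draw $m\ge12\Phi(n/k)\log4n$ panels independently from the Goldilocks$_1$ lottery. By the Chernoff bound, with probability at least $1/2$ the uniform lottery over them preserves every selection probability within a factor 2. Redrawing until this happens makes Theorem 5 hold for a uniform lottery, with $2\Phi$ in place of $\Phi$.

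### 4.1 Optimality

**Corollary 2.** *Let the slack be at most $k/\sqrt d$, and let $c\ge2$. If an algorithm has $\mathsf{manip\text{-}fairness}\ge k/(\Phi n)$ and $\mathsf{manip}_{int}\le\Phi k/n$, then $\Phi=\Omega(\varphi)$.*

*Proof.* Necessarily $\Phi\ge1$, so the claim is immediate if $\Phi\ge t$. Otherwise apply Theorem 1 with $z=1/\Phi$ and $G=\min\{t,n/k\}$. ∎

The condition on the panel size in Theorem 4 is also of the right order when $n=\Theta(k)$.

**Proposition 1.** *Let the features be independent fair bits, let $k$ be even, and let all quotas be exactly $k/2$. If $k\log(en/k)\le\frac d4\log k$, then with probability at least $1-k^{-d/4}$ there is no valid panel.*

*Proof.* The expected number of valid panels is $\binom nk\big(\binom k{k/2}2^{-k}\big)^d\le(en/k)^kk^{-d/2}$. ∎

### 4.2 Comparison to Existing Algorithms

Diversity makes good solutions available, but the objective must still select them. Flanigan et al. [2024] showed that Leximin is highly manipulable. It remains so in our pools.

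**Proposition 2.** *There is a family of $\frac12$-random instances, with $n=d^3$, $k=d^2+1$ and $d$ odd, that has the following property with probability $1-o(1)$ as $d\to\infty$. Any single agent can obtain selection probability 1 from Maximin or Leximin by misreporting.*

The proof is in Appendix B. On the same instances, Goldilocks$_1$ gives everyone probability $\Theta(k/n)$ against all coalitions of size at most $n/\sqrt d$.

## 5 Discussion

In the pools studied here, the trade-off depends on the *fraction* of manipulators and on the number of features. Adding features helps a coalition even though it makes the pool more diverse. Theorem 4 also shows who must bear the cost: truthful volunteers can all keep probability $\Theta(k/n)$ while only the manipulators' probabilities fall. This is a statement about existence, since the algorithm does not know who is truthful.

Our results have limits. The constants are large, and we make no numerical claim about existing assemblies. The proof of Theorem 2 does not give a polynomial-time sampler. When $n$ is much larger than $k$, a gap of about $\log(n/k)$ remains between the panel sizes in Theorem 4 and Proposition 1.

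## References

- D. Altschuler and J. Niles-Weed. 2022. The discrepancy of random rectangular matrices. *Random Structures & Algorithms*.
- C. Baharav and B. Flanigan. 2024. Fair, manipulation-robust, and transparent sortition. arXiv:2406.15009.
- S. Borst, D. Dadush, and D. Mikulincer. 2023. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.
- L. Chen, T. Hu, Y. Mao, and G. Zhang. 2026. Dense subset sum in multi-dimension. arXiv:2607.10343.
- G. de Azevedo and P. Gölz. 2026. Maximally random sortition. arXiv:2604.02712.
- J.-C. Deville and Y. Tillé. 2004. Efficient balanced sampling: the cube method. *Biometrika*.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. 2016. Robust estimators in high dimensions without the computational intractability. *FOCS*.
- B. Flanigan, P. Gölz, A. Gupta, and A. Procaccia. 2020. Neutralizing self-selection bias in sampling for sortition. *NeurIPS*.
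- B. Flanigan, P. Gölz, A. Gupta, B. Hennig, and A. Procaccia. 2021a. Fair algorithms for selecting citizens' assemblies. *Nature*.
- B. Flanigan, G. Kehne, and A. Procaccia. 2021b. Fair sortition made transparent. *NeurIPS*.
- B. Flanigan, J. Liang, A. Procaccia, and S. Wang. 2024. Manipulation-robust selection of citizens' assemblies. *AAAI*.
- C. Franks and M. Saks. 2020. On the discrepancy of random matrices with many columns. *Random Structures & Algorithms*.
- R. Hoberg and T. Rothvoss. 2019. A Fourier-analytic approach for the discrepancy of random set systems. *SODA*.
- G. Kuperberg, S. Lovett, and R. Peled. 2017. Probabilistic existence of regular combinatorial structures. *GAFA*.
- S. Montgomery-Smith. 1990. The distribution of Rademacher sums. *Proc. AMS*.
- R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

## A Supplemental Materials for Section 3

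### A.1 Two Lemmas on Exact Sums

Write $\chi(s)=e^{2\pi\mathrm is}$. The first lemma says that two nearby lattice distributions with little high-frequency content cannot have disjoint supports.

**Lemma 2.** *Let $X_1,X_2$ be finitely supported random vectors in $\mathbb Z^D$ with $|\mathbb E\,\chi(\langle\theta,X_j\rangle)|\le\epsilon$ for all $\theta\in\mathcal T$. Suppose that $\Pr[X_j=x_j]\ge2\alpha$ for $j=1,2$, and that $\|x_1-x_2\|\le R$. If $2\epsilon<\alpha^6e^{-3\pi R}$, then the supports of $X_1$ and $X_2$ intersect.*

*Proof.* Let $f_j$ be the mass function of $X_j$, and suppose that $f_1f_2\equiv0$. Let $\psi_j(\theta)$ equal $\mathbb E\,\chi(\langle\theta,X_j\rangle)$ for $\|\theta\|<\frac14$, and zero elsewhere on $\mathbb R^D$. Define the entire functions
$$g_j(s)=\int\psi_j(\theta)\,\chi(-\langle\theta,s\rangle)\,d\theta,\qquad s\in\mathbb C^D.$$
They satisfy $|g_j(s)|\le e^{\pi\|\operatorname{Im}s\|/2}$. By Parseval's identity, in $\ell^2(\mathbb Z^D)$ we have $\|f_j-g_j\|\le\epsilon$ and $\|f_j\|,\|g_j\|\le1$. In particular $|g_j(x_j)|\ge\alpha$.

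**The product is small everywhere.** Since $f_1f_2\equiv0$, the Cauchy–Schwarz inequality gives
$$\sum_{s\in\mathbb Z^D}|g_1(s)g_2(s)|\le\|g_1-f_1\|\,\|g_2\|+\|f_1\|\,\|g_2-f_2\|\le2\epsilon.$$
The product $g_1g_2$ is the Fourier transform of $\psi_1*\psi_2$. This convolution is supported in the ball of radius $\frac12$, and hence in $[-\frac12,\frac12]^D$. So the integer values of $g_1g_2$ are its Fourier coefficients, and $|\psi_1*\psi_2|\le2\epsilon$ almost everywhere. It follows that
$$|g_1(s)g_2(s)|\le2\epsilon\,e^{\pi\|\operatorname{Im}s\|}\qquad\text{for all }s\in\mathbb C^D.$$

**The product is not small everywhere.** For complex $|\zeta|\le1$, put
$$F_j(\zeta)=e^{-\pi R/2}\,g_j\big(\tfrac{x_1+x_2}2+\zeta(x_1-x_2)\big).$$
On the closed disk, $|F_j|\le1$ and $|F_1F_2|\le2\epsilon$. Moreover $|F_1(\frac12)|$ and $|F_2(-\frac12)|$ are both at least $\alpha e^{-\pi R/2}$.

The function $\log|F_j|$ is subharmonic and nonpositive, and the Poisson kernel at $\pm\frac12$ is at least $\frac13$. So the mean of $\log|F_j|$ over the unit circle is at least $3\log(\alpha e^{-\pi R/2})$. Adding the two bounds gives $2\epsilon\ge\alpha^6e^{-3\pi R}$, a contradiction. ∎

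**Lemma 3.** *There is an absolute constant $\Gamma_1$ with the following property. Let $S_1,S_2$ be sets of agents with $Q(S_j)\ge\Gamma_1\Lambda$. Let $h_1,h_2\le k$ be integers with $\rho_j:=h_j/|S_j|\in[\frac14,\frac34]$. Then every $g\in\mathbb Z^D$ within distance $24\sqrt{kd}$ of $\rho_1a(S_1)+\rho_2a(S_2)$ equals $a(T_1)+a(T_2)$ for some $T_j\subseteq S_j$ with $|T_j|=h_j$.*

*Proof.* Let $T_j$ be a uniformly random $h_j$-subset of $S_j$. Put $X_1=a(T_1)$ and $X_2=g-a(T_2)$. We check the hypotheses of Lemma 2.

We can generate $T_j$ by including each agent independently with probability $\rho_j$ and conditioning on the size being $h_j$. This size is the mode, so it has probability at least $1/(4k+1)$. Also,
$$|1-\rho_j+\rho_j\chi(s)|^2=1-4\rho_j(1-\rho_j)\sin^2(\pi s)\le e^{-\frac34\sin^2(\pi s)}.$$
Fourier inversion in the size then gives, for $\theta\in\mathcal T$,
$$|\mathbb E\,\chi(\langle\theta,X_j\rangle)|\le(4k+1)\int_0^1\prod_{i\in S_j}\big|1-\rho_j+\rho_j\chi(\langle\theta,a_i\rangle+\tau)\big|\,d\tau\le(4k+1)e^{-3\Gamma_1\Lambda/8}=:\epsilon.$$

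Each coordinate of $a(T_j)$ is hypergeometric, so its variance is at most its mean. Hence $\mathbb E\|X_j-\mathbb EX_j\|^2\le kd$. With probability at least $3/4$, $X_j$ is within $2\sqrt{kd}$ of its mean. It takes at most $(k+1)^D$ values, so some $x_j$ in that ball has probability at least $2\alpha$, where $\alpha=\frac14(k+1)^{-D}$.

Finally, $\|x_1-x_2\|\le R:=28\sqrt{kd}$. Since $\log(1/\alpha)+R=O(\Lambda)$, Lemma 2 applies when $\Gamma_1$ is large enough. ∎

### A.2 Proof of Theorem 2

Since $\nu Q(H)\le\nu|H|\le k$, the hypothesis implies $d\le D\le k$. Put $b=\sum x_ia_i$ and $\nu_i=\min\{x_i,1-x_i\}$. Define the symmetric compact set
$$U=\Big\{h\in\mathbb R^n:\ \sum h_i=0,\ \ \sum h_ia_i=0,\ \ |h_i|\le\nu_i/2\text{ for all }i\Big\}.$$

**Claim.** For every $y\in x+U$ there is a $p\in\Pi(\mathcal I)$ with $p-y\in U$.

The claim implies the theorem. Indeed, suppose a linear functional $\lambda$ satisfies $\lambda(p)<\lambda(x)$ for all $p\in\Pi(\mathcal I)$. Let $h^*$ maximize $\lambda$ on $U$, and apply the claim to $y=x+h^*$. By the symmetry of $U$, we get $\lambda(p)\ge\lambda(y)-\lambda(h^*)=\lambda(x)$, a contradiction. So $x$ lies in the polytope $\Pi(\mathcal I)$.

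We now prove the claim.

**Random labels.** Let $q=\nu/100$, and label the agents independently.

- An agent $i\in H$ joins $S_1$ with probability $q$, joins $S_2$ with probability $q$, and joins $O$ with probability $y_i-q$. Otherwise she is rejected.
- An agent $i\notin H$ joins $O$ with probability $y_i$. Otherwise she is rejected.

These probabilities are valid because $\nu/2\le y_i\le1-\nu/2$ on $H$. Let $Z_i$ be $1$ on $O$, $\frac12$ on $S_1\cup S_2$, and $0$ elsewhere. Then $\mathbb EZ_i=y_i$ and $\operatorname{Var}Z_i\le y_i$.

Call a labeling *very good* if
$$\Big|\sum Z_i-k\Big|\le10\sqrt k,\qquad\Big\|\sum Z_ia_i-b\Big\|\le10\sqrt{kd},\qquad Q(S_1),Q(S_2)\ge\tfrac q2Q(H)-1.$$
By Chebyshev's inequality, each of the first two conditions fails with probability at most $0.01$.

The first condition implies $|S_j|\le22k$. In that case the sum defining $Q(S_j)$ is $22\pi(d+1)k$-Lipschitz in $(\theta,\tau)$ for the maximum norm. So it is determined to within 1 by its values on a fixed net of $e^{O(D\log k)}$ points of $\mathcal T\times[0,1]$. At each net point, the sum has independent terms in $[0,1]$ and mean at least $qQ(H)\ge\Gamma_0\Lambda/100$. By the Chernoff bound, it falls below $qQ(H)/2$ with probability at most $e^{-\Gamma_0\Lambda/800}$. For large $\Gamma_0$, the labeling is therefore very good with probability at least $0.97$.

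Call a labeling *good* if it satisfies the same conditions with $11$ in place of $10$ and $-2$ in place of $-1$. Overwriting one label of a very good labeling leaves it good. By independence,
$$\Pr[\text{not good}\mid\text{the label of }i]\le0.03\qquad\text{for every }i.\tag{3}$$

**Completing a good labeling.** For each feature, the seat counts under $x$ are a convex combination of integer counts that sum to $k$ and round each entry up or down. These integer counts obey the quotas. So there is a random $b'\in\mathbb Z^D$, independent of the labels, such that $\mathbb Eb'=b$ and $\|b'-b\|\le\sqrt D$, and such that every $k$-set $K$ with $a(K)=b'$ is valid.

Given a good labeling, set $h_1=\lfloor|S_1|/2\rfloor$ and $h_2=k-|O|-h_1$. Then $\sum_j\big|h_j-|S_j|/2\big|\le12\sqrt k$. For large $\Gamma_0$ we have $|S_j|\ge Q(S_j)\ge\max\{\Gamma_1\Lambda,48\sqrt k\}$. Hence $\rho_j=h_j/|S_j|\in[\frac14,\frac34]$. Also $h_j\le k$, because both numbers are nonnegative and their sum is at most $k$.

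The target $g=b'-a(O)$ satisfies
$$\|g-\rho_1a(S_1)-\rho_2a(S_2)\|\le\sqrt D+11\sqrt{kd}+12\sqrt{kd}\le24\sqrt{kd}.$$
Lemma 3 yields a valid panel $K=O\cup T_1\cup T_2$ with $a(K)=b'$.

**Selection probabilities.** Let $p_i=\Pr[i\in K\mid\text{good}]$. Then $p\in\Pi(\mathcal I)$, $\sum p_i=k$ and $\sum p_ia_i=b$.

The indicator of $i\in K$ equals $Z_i$ unless $i\in S_1\cup S_2$, in which case they differ by $\frac12$. This contributes at most $q\le\nu_i/100$ in expectation for $i\in H$, and nothing for $i\notin H$. Next, $\mathbb E|Z_i-y_i|\le2\min\{y_i,1-y_i\}\le3\nu_i$. So (3) gives
$$\big|\mathbb E[(Z_i-y_i)\mathbf 1_{\text{good}}]\big|=\big|\mathbb E[(Z_i-y_i)\mathbf 1_{\text{not good}}]\big|\le0.09\,\nu_i.$$
Therefore $|p_i-y_i|\le0.1\,\nu_i/0.97\le\nu_i/2$, and $p-y\in U$. ∎

### A.3 Proof of Theorem 4

Let $\mu$ be the population mean of the encoding. Let $\mu_j$ be the mean in class $j$, and let $j(i)$ be the class of agent $i$. A subscript $f$ restricts a vector to the coordinates of feature $f$, and a subscript $J$ restricts it to a set $J$ of features. All constants depend only on $\eta$. We choose $\kappa$ small and $\Gamma$ large after the other constants.

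**Three likely events.** The following hold together with probability at least $1-e^{-\kappa k}$.

*(E1) The dispersion is at least $\eta^3/32$.* Within a class, the characteristic function of feature $f$ has squared modulus at most
$$1-4\eta^2\sum_v\sin^2(\pi\theta_{f,v})\le e^{-16\eta^2\|\theta_f\|^2}.$$
So on $\mathcal T$, the characteristic function of each class has modulus at most $e^{-\eta^2/2}$. It follows that $\sin^2(\pi(\langle\theta,a\rangle+\tau))$ has mean at least $\eta^2/8$ in the population, and at least $\eta^3/8$ under the pool law. Its pool average falls below $\eta^3/16$ with probability at most $e^{-\eta^3n/64}$. A union bound over a net of mesh $\eta^3/(32\pi(d+1))$, which has $e^{O(d\log2d)}$ points, gives (E1).

*(E2) The fraction of the pool in any halfspace is within $\sqrt{k/n}$ of its probability under the pool law.* Halfspaces have VC dimension $D+1$, so the largest deviation has expectation $O(\sqrt{D/n})$ [Vershynin 2018, §8.3]. By the bounded differences inequality, it exceeds its expectation by $\frac12\sqrt{k/n}$ with probability at most $e^{-k/2}$.

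*(E3) For a constant $\Gamma_2$, every $S\subseteq[n]$ satisfies $\|\sum_{i\in S}(a_i-\mu_{j(i)})\|\le\Gamma_2n$.* Fix $S$ and a unit vector $y$. For draws from the population, condition on the classes and apply Hoeffding's inequality over agents and features. The inner product of the sum with $y$ exceeds $\Gamma_2n/2$ with probability at most $e^{-\Gamma_2^2n/8}$. Passing to the pool law costs a factor of at most $\eta^{-n}$. Now take a union bound over the $2^n$ sets and a $\frac12$-net of the sphere with $5^D$ points.

Assume these events, and fix $C$, the reports, $B$ and $z$. Put $H=[n]\setminus C$ and $M=\min\{B,n/c\}$. By the choice of $\kappa$ and $\Gamma$, we may assume that $M$ exceeds any given constant.

**Truthful agents reach far in every direction.** Fix a class $j$, a set $J$ of features and $y\in\mathbb R^D$. Within class $j$, the variable $Z=\langle y_J,(a-\mu_j)_J\rangle$ is a sum of independent centered terms. The term for feature $f$ is bounded by $2\|y_f\|$ and has variance at least $\eta^2\|y_f\|^2$. So $\mathbb EZ^2\ge\eta^2\|y_J\|^2$ and $\mathbb EZ^4\le48\|y_J\|^4$.

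Hölder's inequality gives $\mathbb EZ_+=\frac12\mathbb E|Z|\ge\eta^3\|y_J\|/14$. By the Paley–Zygmund inequality, there is a constant $\rho\in(0,\eta^2]$ with
$$\Pr[Z\ge\rho\|y_J\|]\ge\rho.$$

Let $r=\min\{d,\lfloor\log M/(8\log(1/\rho))\rfloor\}\ge1$. Split the features into $r$ blocks $J$, each with at most $2d/r$ features. Define
$$\|y\|_*=\sum_J\|y_J\|\ \ge\ \|y\|,\qquad\Delta(y)=\max_j\langle y,\mu_j-\mu\rangle\ \ge\ 0.$$
Use the class that attains $\Delta(y)$, together with the independence of the blocks. Under the pool law, the halfspace
$$\{a:\ \langle y,a-\mu\rangle\ge\Delta(y)+\rho\|y\|_*\}$$
then has probability at least $\eta^2\rho^r\ge\rho^{2r}\ge M^{-1/4}$. By (E2), and since $M\le n/k$ and $M\le n/c$, it contains at least $n(M^{-1/4}-M^{-1/2}-M^{-1})\ge n/\sqrt M$ agents of $H$.

Let $W$ be the set of averages $\sum_{i\in H}q_ia_i$ over probability vectors $q$ with all $q_i\le\sqrt M/n$. This set is compact and convex. Averaging over the agents just found shows that
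$$\max_{w\in W}\ \langle y,w-\mu\rangle\ge\Delta(y)+\rho\|y\|_*\qquad\text{for all }y.\tag{4}$$

**Offsetting the selection bias.** Let $\bar a=a(H)/|H|$. The class means average to $\mu$ with weights at least $\eta$. So $\langle y,\mu-\mu_j\rangle\le\Delta(y)/\eta$ for every $j$. By (E3) and $|H|\ge n/2$, we get $\langle y,\mu-\bar a\rangle\le\Delta(y)/\eta+2\Gamma_2\|y\|$. With $\lambda=\min\{\eta,\rho/(4\Gamma_2)\}$, this gives
$$\lambda\langle y,\mu-\bar a\rangle\le\Delta(y)+\tfrac\rho2\|y\|_*.\tag{5}$$

**Offsetting the coalition.** Let $b\in\mathbb Z^D$ encode seat counts admitted by the quotas, with $\|b-k\mu\|_\infty\le1$. The coalition is to receive $L=zck/n\le k/2$ expected seats. The remaining seats must then have mean
$$\mu+e:=\frac{b-\frac{zk}n\sum_{i\in C}\tilde a_i}{k-L},\qquad\text{where}\quad\|e\|_\infty\le\frac2k+\frac{2zc}n.$$

We claim that $\|e\|_\infty\le\frac\rho4\sqrt{\eta r/(2d)}$. The term $2/k$ is at most half of this when $\Gamma$ is large. For the other term, take $\kappa$ small and consider two cases. If $r=d$, use $zc/n\le\kappa$. Otherwise $r=\Omega(\log M)$, and the hypothesis gives $zc/n\le\kappa\sqrt{(\log M)/d}$.

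Each block spans at most $2d/(\eta r)$ coordinates, so $\|e_J\|\le\rho/4$. Hence
$$(1+\lambda)\langle y,e\rangle\le\tfrac\rho2\|y\|_*.\tag{6}$$

**Concluding the proof.** By (4), (5) and (6), no hyperplane separates the point $\mu+\lambda(\mu-\bar a)+(1+\lambda)e$ from $W$. So this point equals $\sum_{i\in H}q_ia_i$ for some admissible $q$. Set
$$\tilde p_i=\frac{zk}n\quad(i\in C),\qquad\tilde p_i=\frac{k-L}{1+\lambda}\Big(q_i+\frac\lambda{|H|}\Big)\quad(i\in H).$$
Then $\sum\tilde p_i=k$ and $\sum\tilde p_i\tilde a_i=b$. For $i\in H$,
$$\frac{\lambda k}{4n}\le\tilde p_i\le(\sqrt M+1)\frac kn\le\frac{Mk}{2n}\le\min\Big\{\frac{Bk}n,\ \frac12\Big\}.$$
So $\tilde p\in P(\tilde{\mathcal I})$. By (E1), $Q(H)\ge\eta^3n/32-c\ge\eta^3n/64$. With $\nu=\lambda k/(4n)$, we have $\nu Q(H)\ge\lambda\eta^3k/256\ge\Gamma_0\Lambda$ for large $\Gamma$. Theorem 2 now gives $\tilde p\in\Pi(\tilde{\mathcal I})$. ∎

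## B Supplemental Materials for Section 4

**Proof of Proposition 2.** Let the population be uniform on sign vectors $s\in\{\pm1\}^d$, and let all quotas be exactly $k/2$. Put $Y=\langle\mathbf 1,s\rangle/\sqrt d$. Let the pool law have likelihood ratio $\frac32$ where $Y>0$ and $\frac12$ elsewhere. Its mean is $m\mathbf 1/\sqrt d$, where $m$ is half the population mean of $|Y|$. By Khintchine's inequality, $m\in[\frac13,\frac12]$.

With probability $1-o(1)$, three things hold:

- the event of Theorem 4;
- $|Y_i|\le3\sqrt{\log n}$ for all $i$, by Hoeffding's inequality;
- the pool's mean vector is within $d^{-1/2}$ of its expectation, by Chebyshev's inequality.

Let any agent $i_0$ report $-\mathbf 1$, and let $H$ be the other agents. Their mean vector is within $2d^{-1/2}$ of $m\mathbf 1/\sqrt d$.

**Fractional solutions have a small minimum.** Let $x\in P(\tilde{\mathcal I})$ have minimum $\zeta k/n$. The quotas force $\sum_ix_i\tilde Y_i=0$. Split each $x_i$ with $i\in H$ into $\zeta k/n$ and a remainder, and use $x_{i_0}\le1$. For large $d$ this gives
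$$0\ \ge\ \zeta k/4-3\sqrt{\log n}\,(1-\zeta+1/n)\,k-\sqrt d.$$
Hence $\zeta\le1-\Omega(1/\sqrt{\log d})$.

**Dropping the cap on $i_0$ gives a larger minimum.** Give $i_0$ weight $L=km/(\sqrt d+m)$, and spread $k-L$ evenly over $H$. This meets the quotas up to an error of norm $O(k/\sqrt d)$, which we correct on $H$ by Lemma 1. The resulting vector $y$ sums to $k$ and meets the quotas. It has $y_{i_0}>1$, and $y_i=(1\pm O(d^{-1/2}))k/n$ for $i\in H$.

So $\min y>\min x$ for every $x\in P(\tilde{\mathcal I})$. If $x_{i_0}<1$, a small step from $x$ towards $y$ stays in $P(\tilde{\mathcal I})$ and raises the minimum. Every maximin-optimal fractional solution therefore has $x_{i_0}=1$.

**Passing to lotteries.** By Theorem 4, such an optimal $x$ has minimum $\Omega(k/n)$. At most $2k$ of its entries exceed $\frac12$, and the remaining agents form a set with $Q=\Omega(n)$. By Theorem 2, $x\in\Pi(\tilde{\mathcal I})$.

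The fractional and the true maximin values thus coincide. So every maximin-optimal lottery, including the Leximin lottery, is also fractionally optimal, and it selects $i_0$ with probability 1. ∎
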